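\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Cx}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\overline x}
\newcommand{\bu}{\overline u}
\newcommand{\bz}{\overline z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\TAP}{T_{\rm AP}}
\newcommand{\TDR}{T_{\rm DR}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\sL}{\mathsf L}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
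\newcommand{\xqed}{\hfill$\triangle$}

\title{Set Regularities Do Not Characterize Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kruger, Luke and Thao catalogued the regularity conditions behind local linear
convergence of projection methods and asked which conditions are necessary.
We show that no condition of this kind is both necessary and sufficient, even
for semialgebraic sets. For every compact subset $E$ of a cube there are two
semialgebraic sets, Clarke regular and subtransversal everywhere, such that
alternating projections fail to converge locally linearly at the points of $E$
and terminate in a bounded number of steps near every other common point.
The same holds for the Douglas--Rachford algorithm applied to a linear subspace
and a semialgebraic set transversal to it. For both algorithms, local linear
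convergence is undecidable. For alternating projections the phenomenon is
confined to a nowhere dense part of the intersection. Elsewhere, and in
particular at isolated solutions, subtransversality is the exact criterion.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49J53, 65K10. Secondary 03D35, 14P10, 65K05, 90C26.}

\section{Introduction}

Proofs that a first-order method converges locally at a linear rate rest on
regularity of the problem near a solution. The setting in which such
assumptions have been compared most thoroughly is the \emph{feasibility problem}
\[
\mathsf{Find}\ \bx\in A\cap B
\]
for closed sets $A,B\subset\R^n$. Its two basic algorithms are alternating
projections and the Douglas--Rachford algorithm.

The assumptions are of two types. Conditions on a single set include convexity,
\emph{super-regularity} (Lewis, Luke and Malick \cite{LLM}),
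\emph{Clarke regularity} \cite{RW},
\emph{$(\eps,\delta)$-regularity} (Bauschke, Luke, Phan and Wang \cite{BLPW}),
\emph{$(\eps,\delta)$-subregularity} (Hesse and Luke \cite{HL}) and
\emph{H\"older regularity} (Noll and Rondepierre \cite{NR}).
Conditions on the pair include \emph{transversality},
\emph{subtransversality} or linear regularity (Bauschke and Borwein \cite{BB}),
\emph{intrinsic transversality} (Drusvyatskiy, Ioffe and Lewis \cite{DIL}) and
\emph{separable intersection} \cite{NR}.

Kruger, Luke and Thao \cite{KLT} placed these notions in one framework and ended
by asking for necessary conditions for local linear convergence. For alternating
projections between convex sets the answer is subtransversality, which is also
sufficient (Luke, Teboulle and Thao \cite{LTT}). Without convexity a gap has
remained between the known necessary and the known sufficient conditions. The
search for the weakest sufficient property between transversality and
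subtransversality is described in \cite[Section~2]{KLT2} and continued in
\cite{Kru,TBCV}. One might expect it to succeed at least for semialgebraic sets.
When one set is a line, for instance, there are cases in which the rate can be
computed by elimination (Ochiai, Sekiguchi and Waki \cite{OSW}).

We prove that the gap cannot be closed. For a semialgebraic pair, each of the
conditions above holds on a semialgebraic subset of $A\cap B$, and so does any
other condition written with finitely many quantifiers over points and numbers.
In contrast, the set of points at which local linear convergence fails can be
\emph{any compact subset of a cube}, for example a Cantor set
(Theorem~\ref{t:main}). Hence there is no necessary and sufficient regularity
condition, and no weakest sufficient one (Corollary~\ref{c:finitary}). Nor is
there any criterion, of whatever form, that an algorithm could check
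(Corollary~\ref{c:undecidable}).

The reason is that a projection method can carry out an arbitrary computation
while it approaches a solution. Our sets contain thin horns. The iterates creep
along a horn towards its tip, and their position across the horn follows a
prescribed dynamical system exactly. When this system leaves a prescribed region,
the next projection jumps into the intersection.

The logical ingredients have known sources. The encoding of machines by
piecewise affine maps goes back to Moore \cite{Moo}. The recursion that forces a
machine to compute correctly from every configuration is Hooper's idea
\cite{Hoo}, which we combine with Bennett's device of recording and undoing steps
\cite{Ben}. Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} used Hooper's
theorem to prove that global stability of saturated linear systems is
undecidable, and Jeandel \cite{Jea} related it to effectively closed sets.
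Noncomputability results for iterative methods with general computable data
appear in \cite{Neu,BPP}. Here the question is local, the algorithm is fixed,
and the data are finitely many polynomials.

Section~\ref{s:results} recalls the known convergence results and states the
main theorem. Section~\ref{s:survival} builds the dynamical system, and
Section~\ref{s:sets} realizes it by the two algorithms. Section~\ref{s:generic}
gives the positive counterpart. For semialgebraic sets, subtransversality is
necessary and sufficient for linear convergence of alternating projections at
isolated and at generic points of the intersection, with no regularity of the
individual sets (Theorem~\ref{t:generic}).

\subsection{Notation and basic definitions}

The sets $A$ and $B$ are closed and $S:=A\cap B$ is nonempty. We write $d(x,A)$
for the Euclidean distance, $P_A$ for the set-valued projector and
$\B_\delta(x)$ for an open ball. The Fr\'echet normal cone $N^F_A(\bx)$ consists
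of the vectors $v$ with $\ip{v}{x-\bx}\le o(\norm{x-\bx})$ for $x\in A$. The
limiting normal cone $N_A(\bx)$ consists of the limits of Fr\'echet normals at
points tending to $\bx$. The two algorithms are given by
\[
\TAP x:=P_AP_Bx,\qquad
\TDR x:=\{x+b-a\mid a\in P_Ax,\ b\in P_B(2a-x)\}.
\]
The letter $T$ stands for either mapping. An \emph{orbit} is a sequence with
$x_{k+1}\in Tx_k$. The triangle inequality gives
\begin{equation}\label{e:step}
\norm{x_{k+1}-x_k}\le4\,d(x_k,S),\qquad\mbox{and hence}\qquad
\sum_{k<N}\norm{x_{k+1}-x_k}\le5^N d(x_0,S).
\end{equation}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets
defined by polynomial inequalities. It is semialgebraic \emph{over $\Q$} if the
coefficients can be taken rational. A mapping is semialgebraic if its graph is.
By the Tarski--Seidenberg theorem, quantifiers over real variables can be
eliminated from the description of such sets, and over $\Q$ this can be done by
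an algorithm. We refer to \cite{BCR} for this and other standard facts.
A compact set is \emph{effectively closed} if some algorithm lists the closed
balls with rational center and radius that are disjoint from it.

\section{Regularity conditions and linear convergence}\label{s:results}

\subsection{Regularity conditions}

\begin{definition}[regularities of sets and of pairs]
Let $\bx\in S$.
\begin{enumerate}[(i)]
\item $A$ is \emph{Clarke regular} at $\bx$ if $N_A(\bx)=N_A^F(\bx)$.
\item $A$ is \emph{super-regular} at $\bx$ if, for every $\eps>0$, one has
$\ip{v}{x-a}\le\eps\norm v\norm{x-a}$ for all $x,a\in A$ near $\bx$ and all
$v\in N_A(a)$.
\item $\{A,B\}$ is \emph{transversal} at $\bx$ if
$N_A(\bx)\cap(-N_B(\bx))=\{0\}$.
\item $\{A,B\}$ is \emph{subtransversal} at $\bx$ if there is an $\alpha>0$ such
that $\alpha\,d(x,S)\le d(x,B)$ for all $x\in A$ near $\bx$.
\end{enumerate}
\end{definition}

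Properties (i) and (ii) make sense at any point of $A$. Property (iv) is
symmetric in $A$ and $B$ by \cite[Theorem~1]{KLT}. To speak about all conditions
of this kind at once, we use the following notion.

\begin{definition}[finitary conditions]
A property of triples $(A,B,\bx)$ is \emph{finitary} if, in each dimension $n$,
it is expressed by a finite formula built from polynomial inequalities, the
statements ``$x\in A$'' and ``$x\in B$'', logical connectives, and quantifiers
over real variables.
\end{definition}

Distances, projectors, limits, and tangent and normal cones can all be expressed
in this way. So every regularity condition in \cite{KLT} is finitary (with
rational H\"older exponents), as is every combination of them, including
polynomial relations between their constants. If $A$ and $B$ are semialgebraic,
a finitary condition holds on a semialgebraic subset of $S$.

\subsection{Known convergence results}

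\begin{definition}[types of local convergence]\label{d:modes}
Let $\bx\in S$.
\begin{enumerate}[(i)]
\item $T$ \emph{terminates} at $\bx$ if there is an $N$ such that $x_N\in S$ for
every orbit starting near $\bx$.
\item $T$ converges \emph{uniformly linearly} at $\bx$ if there are $\gamma>0$
and $c\in(0,1)$ such that every orbit starting near $\bx$ has a limit
$\tilde x\in S$ with $\norm{x_k-\tilde x}\le\gamma c^kd(x_0,S)$ for all $k$.
\item $T$ converges \emph{pointwise linearly} at $\bx$ if the same holds with
$\gamma$ and $c$ depending on the orbit.
\item $T$ is \emph{slow} at $\bx$ if $\sqrt k\,\norm{x_k-\bx}$ has a finite
positive limit for some orbit.
\end{enumerate}
\end{definition}

By \eqref{e:step}, (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Property (iv)
excludes (iii), because the tails of a slow orbit start arbitrarily close to
$\bx$.

\begin{proposition}[halving criterion]\label{p:halving}
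$T$ converges uniformly linearly at $\bx$ if and only if there are $N$ and
$\delta>0$ such that
\begin{equation}\label{e:halving}
d(x_N,S)\le\tfrac12\,d(x_0,S)\quad\mbox{for every orbit with }x_0\in\B_\delta(\bx).
\end{equation}
For $T=\TAP$ this implies subtransversality at $\bx$ (cf.\ \cite{LTT}).
\end{proposition}

\begin{proof}
Necessity is clear. Assume \eqref{e:halving} and let
$(1+2\cdot5^N)\norm{x_0-\bx}<\delta$. By \eqref{e:step} and induction,
$x_{jN}\in\B_\delta(\bx)$ and $d(x_{jN},S)\le2^{-j}d(x_0,S)$ for all $j$.
Summing \eqref{e:step} gives uniform linear convergence. For alternating
projections from $x_0\in A$, each single projection moves the point by at most
$d(x_0,B)$. Hence $\frac12d(x_0,S)\le\norm{x_N-x_0}\le2N\,d(x_0,B)$.
\end{proof}

The next statement is given for comparison and is not used in the proofs.

\begin{proposition}[sufficient conditions]\label{p:known}
Local linear convergence at $\bx$ holds in the following cases.
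\begin{enumerate}[\rm(i)]
\item \cite{HL} $T=\TAP$, both sets are super-regular, and the pair is
subtransversal at $\bx$. The convergence is then uniform.
\item \cite[Theorem~6.1]{DIL}, \cite[Theorem~2]{NR} $T=\TAP$, and the pair is
intrinsically transversal at $\bx$, or intersects separably there with one set
$0$-H\"older regular relative to the other with a small enough constant.
\item \cite{HL,Pha} $T=\TDR$, both sets are super-regular, and the pair is
transversal at $\bx$.
\end{enumerate}
\end{proposition}

\subsection{Main results}

Fix $\ell\ge1$ and put $U:=[0,1]^\ell$.

\begin{theorem}[arbitrary sets of slow convergence]\label{t:main}
Let $T$ be $\TAP$ or $\TDR$. There is an $n$ such that, for every compact
$E\subset U$, there are closed semialgebraic sets $A,B\subset\R^n$ with
$U\times\{0\}\subset A\cap B$ and with the following properties.
\begin{enumerate}[\rm(i)]
\item $T$ is slow at every point of $E\times\{0\}$, along an orbit on which all
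projections are unique.
\item $T$ terminates at every other point of $A\cap B$.
\item If $T=\TAP$, the sets are compact and Clarke regular at all their points,
and $d(x,A\cap B)\le2\,d(x,B)$ for all $x\in A$.
\item If $T=\TDR$, the set $A$ is a linear subspace of codimension two, and
$\{A,B\}$ is transversal at every point of $A\cap B$.
\end{enumerate}
All these pairs can be taken from a single family
$(A_\theta,B_\theta)_{\theta\in[0,1]}$ that is semialgebraic over $\Q$.
If $E$ is effectively closed, there is also a pair with {\rm(i)--(iv)} that is
itself semialgebraic over $\Q$, in a dimension depending on $E$.
\end{theorem}

The proof occupies Sections~\ref{s:survival} and~\ref{s:sets}. For these pairs,
types (i)--(iii) of Definition~\ref{d:modes} coincide. In the two corollaries,
``linear convergence'' may therefore be read in any of the three senses.

\begin{corollary}[no regularity characterization]\label{c:finitary}
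No finitary condition is necessary and sufficient for linear convergence of $T$,
even among the semialgebraic pairs described in
Theorem~\ref{t:main}{\rm(iii)} or {\rm(iv)}. Every finitary sufficient condition
can be strictly weakened to another one.
\end{corollary}

\begin{proof}
Take $\ell=1$ and the Cantor set for $E$. For a finitary condition $\cP$, the set
$Y$ of $u\in[0,1]$ such that $\cP$ fails at $(u,0)$ is a finite union of points
and intervals. If $\cP$ is necessary, then $Y\subset E$. Thus $Y$ is finite, and
$\cP$ holds at all but finitely many slow points. If $\cP$ is sufficient, then
$Y\supset E$. Thus $Y$ contains an interval, and $\cP$ fails at a point where $T$
terminates, say in $N$ steps. The condition ``$\cP$ holds, or $T$ terminates in
$N$ steps'' is then finitary, sufficient and strictly weaker.
\end{proof}

For $\TAP$, the weakened condition implies subtransversality whenever $\cP$ does,
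by Proposition~\ref{p:halving}. So the weakest property sought in \cite{KLT2}
does not exist among finitary conditions.

\begin{corollary}[undecidability]\label{c:undecidable}
\leavevmode
\begin{enumerate}[\rm(i)]
\item There is a fixed pair over $\Q$, as in Theorem~\ref{t:main}, for which no
algorithm decides, given a positive integer $k$, whether $T$ converges linearly
at $(1/k,0,\dots,0)$.
\item A compact set $E\subset U$ is effectively closed if and only if
$E\times\{0\}$ is the set of points where uniform linear convergence of $T$
fails, for some semialgebraic pair over $\Q$ with $U\times\{0\}\subset S$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i). Apply the theorem to the effectively closed set consisting of $0$ and of the
numbers $1/k$ such that the $k$th Turing machine does not halt.

(ii). One direction is the theorem. Conversely, let $V_N$ be the set of points
$\bx\in S$ at which \eqref{e:halving} holds for some $\delta$. It is relatively
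open in $S$, and a description of it over $\Q$ can be computed from $N$. By
Proposition~\ref{p:halving} and compactness, a closed rational ball $D$ misses
$E$ if and only if $(D\cap U)\times\{0\}\subset V_1\cup\dots\cup V_N$ for some
$N$. For each $D$ and $N$ this inclusion is decidable.
\end{proof}

\begin{remark}[position in the hierarchy of set regularities]
By Propositions~\ref{p:halving} and~\ref{p:known}(i), subtransversality
characterizes uniform linear convergence of alternating projections between
super-regular sets. Clarke regularity is the next weaker property in the
hierarchy of \cite{KLT}. Theorem~\ref{t:main} shows that at this step a
characterization ceases to exist.\xqed
\end{remark}

\section{Compact sets and semialgebraic dynamics}\label{s:survival}

The aim of this section is the following description of an arbitrary compact set.

\begin{proposition}[compact sets as survival sets]\label{p:survival}
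For every compact $E\subset U$ there are a cube $K=[-1,2]^m$ and semialgebraic
$C^1$ mappings $F:\R^m\to K$ and $h:\R^\ell\times\R^m\to(-\infty,0]$ such that,
for $u\in U$,
\begin{equation}\label{e:survival}
u\in E\iff\mbox{there is a }z\in K\mbox{ with }h(u,F^kz)=0\mbox{ for all }k\ge0.
\end{equation}
One can take $m$ and $F$ independent of $E$, with $F$ over $\Q$, and
$h=h_\theta$ for some $\theta\in[0,1]$, where
$(\theta,u,z)\mapsto h_\theta(u,z)$ is a fixed $C^1$ semialgebraic function over
$\Q$. If $E$ is effectively closed, one can instead take both $F$ and $h$ over
$\Q$.
\end{proposition}

Since $K$ is compact, \eqref{e:survival} implies that for each
$\bu\in U\setminus E$ there is an $N$ with
\begin{equation}\label{e:death}
\min_{0\le k\le N}h(\bu,F^kz)<0\quad\mbox{for all }z\in K.
\end{equation}

Local convergence concerns all nearby starting points, so we have no control over
the initial state $z$. We need a machine that computes correctly from every
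configuration.

\subsection{Machines without an initial configuration}

A \emph{stack machine} has finitely many states and finitely many stacks. Each
stack holds an infinite sequence of symbols from a finite alphabet. In one step
the machine reads its state and the top two symbols of every stack. Depending on
these, it either stops, or it changes the state, replaces the symbols read by
finite strings and permutes the stacks. A \emph{run} may start from any
configuration. By a \emph{word} we mean a finite binary string ending in $1$.

\begin{lemma}[after Hooper]\label{l:machine}
Let $\cW$ be a recursively enumerable set of $r$-tuples of words. There is a
stack machine with alphabet $\{0,1\}$, a state \textsf{test} and $r$ output
stacks, with the following properties. Say that a configuration \emph{displays}
$W$ if its state is \textsf{test} and the output stacks begin with the words of
$W$.
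\begin{enumerate}[\rm(i)]
\item Every infinite run displays each $W\in\cW$ at some time.
\item There is an infinite run in which every configuration with state
\textsf{test} displays a member of $\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may use any alphabet whose size is a power of two. Indeed, one can write the
symbols as bit vectors, so that $0$ and $1$ have first bits $0$ and $1$, and split
each stack into parallel binary stacks.

Let $\cM$ be a Turing machine that runs forever and enumerates $\cW$. We store
each tape on two stacks and the state of $\cM$ on another. It starts with a marker
$\#$ on top of each of its stacks, and it never removes a marker or reads below
one. Whenever it is in its output state, $r$ of its stacks hold a member of $\cW$
above the markers, and every member occurs. A step of $\cM$ applies one of
finitely many rules, which replaces the top symbol of each stack by at most two
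symbols. The step can be undone if the name of the rule is known.

Add four stacks $\sL,\sP,\sQ,\sR$. The \emph{height} of a stack is the number of
symbols above its first $\#$, possibly infinite. Our machine executes the
following recursive procedure.
\begin{enumerate}[1.]
\item Exchange $\sL$ and $\sP$. Push $\#$ onto $\sL$ and onto each stack of $\cM$.
\item While $\sP$ has height at least $2$: move the top symbol of $\sP$ to $\sQ$;
perform one step of $\cM$ and push the name of its rule onto $\sL$; pass through
the state \textsf{test} if $\cM$ is now in its output state; \emph{call}.
\item While $\sL$ has height at least $1$: \emph{call}; pop a name from $\sL$ and
undo that rule; move the top symbol of $\sQ$ to $\sP$.
\item Pop $\#$ from $\sL$ and from each stack of $\cM$. Exchange $\sL$ and $\sP$.
\emph{Return}.
\end{enumerate}
A call pushes its line number onto $\sR$ and goes to line~1. A return pops a line
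number from $\sR$ and resumes after the call in that line. The machine stops if
an instruction cannot be carried out, if the symbol to be moved from $\sQ$ is
$\#$, or if $\sP$ has height $0$ immediately after a return. The \emph{height of
a call} is the height of $\sL$ when the call is made.

\emph{Behavior of calls.} We claim that a call of finite height $i$ returns with
all stacks restored, whatever they contained. After line~1, the stack $\sP$ has
height $i$, the stack $\sL$ has height $0$, and $\cM$ is in its initial
configuration. If $i\le1$, both loops are skipped. Otherwise line~2 performs the
first $i-1$ steps of $\cM$, with calls of heights $1,\dots,i-1$. Line~3 undoes
these steps, with calls of heights $i-1,\dots,1$. The height of $\sP$ is at least
$1$ whenever one of these calls returns. The claim follows by induction on $i$.

It follows that a call of infinite height stays in line~2 and performs all steps
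of $\cM$. Within any call, every \textsf{test} configuration displays a member of
$\cW$. A call of infinite height thus proves (ii).

\emph{Property (i).} It suffices to show that an infinite run makes, for every
integer $I$, a call of height at least $I$. Suppose that all its calls have height
less than $I$. Each of them returns with the stacks restored. Omit their
execution from the run; what remains is still infinite.

Each complete pass through line~2 raises the height of $\sL$ and makes a call.
Each complete pass through line~3 makes a call and lowers this height. Both loops
therefore end. So line~4 is reached infinitely often, each time returning to a
line number that was on $\sR$ at the start. Let $a_j$ be the height of $\sL$ just
after the $j$th such return. At that moment $\sP$ has height at least $1$, since
the machine does not stop. The passes through lines~2 and~3 preserve the sum of
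the heights of $\sL$ and $\sP$, and $\sL$ has height $0$ on reaching line~4. The
exchange in line~4 now gives $a_{j+1}\ge a_j+1$. But if $a_j\ge2$, the $j$th
return is followed by a call of height at least $a_j-1$. This is a contradiction.
\end{proof}

\subsection{Semialgebraic realization}

\begin{proof}[Proof of Proposition~\ref{p:survival}]
\emph{Encoding a machine.} Encode the states of a binary stack machine by
distinct rational numbers in $[0,1]$, and a stack $(\sigma_i)_{i\ge1}$ by the
point $\sum_i2\sigma_i3^{-i}$ of the Cantor set. Configurations become points of
$[0,1]^m$. For a binary string $w$ of length $j$, let $I_w$ be the closed interval
of length $3^{-j}$ with left endpoint $\sum_{i\le j}2w_i3^{-i}$. For a tuple $W$
of strings, let $I_W$ be the product of these intervals.

Each choice of a state and of top symbols on which the machine does not stop
defines a box $K_j=\{\mbox{state}\}\times I_W$. These boxes are disjoint and
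compact. Replacing a prefix $w$ by $w'$ corresponds to the increasing affine
bijection $I_w\to I_{w'}$. So on $K_j$ the step is a rational affine mapping $F_j$
with $F_j(K_j)\subset[0,1]^m$. Choose $C^1$ semialgebraic functions
$\chi_j:\R^m\to[0,1]$ over $\Q$, equal to $1$ on $K_j$, with disjoint supports
contained in $F_j^{-1}(K)$. Put $F:=\sum_j\chi_jF_j$. It maps $\R^m$ into $K$.

An infinite run is encoded by an $F$-orbit in $\bigcup_jK_j$. For the converse we
must also decode points outside the Cantor set. Assign to $\xi\in[0,1]$ the
longest string, finite or infinite, all of whose finite prefixes $w$ satisfy
$\xi\in I_w$, and pad it with zeros if it is finite. The bijection
$I_w\to I_{w'}$ replaces the prefix $w$ of this sequence by $w'$. Hence every
$F$-orbit in $\bigcup_jK_j$ decodes to an infinite run. Since a word $w$ ends in
$1$, it is a prefix of the sequence assigned to $\xi$ exactly when $\xi\in I_w$.

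\emph{Safe tuples.} For a tuple $W$ of $2\ell+1$ words, write the points of $I_W$
as $(X,Y,\rho)\in\R^\ell\times\R^\ell\times\R$. Call $W$ \emph{safe} if, for all
these points, the closed ball with center $(X+Y)/2$ and radius $\rho$ misses $E$.
For each $u\in U\setminus E$ there is a safe $W$ such that
\begin{equation}\label{e:ball}
\norm{u-(X+Y)/2}^2<\rho^2
\end{equation}
throughout $I_W$. Indeed, every number in $[0,1]$ is the mean of two points of the
Cantor set. Choose $X,Y$ with such coordinates and mean $u$, and a point $\rho$ of
the Cantor set with $0<\rho<d(u,E)$. Then take long prefixes of the corresponding
stacks, each followed by $1$.

\emph{Effectively closed sets.} The union of the balls attached to $W$ is compact
and semialgebraic over $\Q$. It misses $E$ exactly when it is covered by the
interiors of finitely many of the listed rational balls. So the safe tuples form a
recursively enumerable set $\cW$. Apply Lemma~\ref{l:machine} and let $(X,Y,\rho)$
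be the coordinates of $z$ that encode the output stacks.

Let $Z$ be the set of pairs $(u,z)$ with $z\in\bigcup_jK_j$, except those for which
$z$ has state \textsf{test} and \eqref{e:ball} holds. It has the form
$\bigcup_a\bigcap_b\{f_{ab}\le0\}$ with finitely many rational polynomials
$f_{ab}$. Hence it is the zero set of the $C^1$ function
\begin{equation}\label{e:h}
h:=-\prod_a\sum_b\max\{f_{ab},0\}^2.
\end{equation}
If $u\in E$, the run in Lemma~\ref{l:machine}(ii) gives an orbit with
$(u,F^kz)\in Z$ for all $k$. If $u\notin E$, such an orbit would decode to an
infinite run. This run displays a safe tuple on whose box \eqref{e:ball} holds,
so the orbit leaves $Z$. This proves \eqref{e:survival}.

\emph{Arbitrary compact sets.} List all tuples of $2\ell+1$ words effectively as
$W_1,W_2,\dots$. Put $\theta_i:=1$ if $W_i$ is safe and $\theta_i:=0$ otherwise,
and let $\theta:=\sum_i2\theta_i3^{-i}$. Apply Lemma~\ref{l:machine} to
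\[
\cW:=\{(W_i,\ \sigma1,\ 0^i1)\mid i\ge1,\ \sigma\in\{0,1\}^{i+1},\ \sigma_i=1\},
\]
which does not depend on $E$. Let $p$ and $\delta$ be the coordinates of the two
additional output stacks. Define $Z$ as before, but now remove only those pairs
with state \textsf{test} that satisfy both \eqref{e:ball} and
$(p-\theta)^2<\delta^2$. Define $h_\theta$ by \eqref{e:h}.

When $(W_i,\sigma1,0^i1)$ is displayed, we have $p\in I_\sigma$ and
$2\cdot3^{-i-1}\le\delta\le3^{-i}$. If $W_i$ is not safe, then
$\sigma_i\ne\theta_i$, so $|p-\theta|\ge3^{-i}\ge\delta$. Thus no member of $\cW$
removes a pair with $u\in E$. If $W_i$ is safe, the string
$\sigma=\theta_1\cdots\theta_{i+1}$ is admissible and gives
$|p-\theta|\le3^{-i-1}<\delta$. Now \eqref{e:survival} follows as before.
\end{proof}

\section{Realization by projection methods}\label{s:sets}

Fix $E$, and take $K,F,h$ from Proposition~\ref{p:survival}. Call a function
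$g(p,q)$ \emph{separated} if it equals $\ip{f(p)}{f'(q)}$ for some semialgebraic
$C^1$ mappings $f,f'$ into a Euclidean space. The following observation turns such
functions into distances.

\begin{lemma}[prescribed inner products]\label{l:kernel}
Let $D_1,\dots,D_r$ be compact boxes and let $g_{ij}$, $i<j$, be separated
functions. For every small $\eps>0$ there are semialgebraic $C^1$ mappings $v_i$,
from neighborhoods of $D_i$ to the unit sphere of some $\R^M$, such that
\[
\ip{v_i(p)}{v_j(q)}=-\eps g_{ij}(p,q)\qquad(i<j,\ p\in D_i,\ q\in D_j),
\]
and such that $p$ is a linear function of $v_i(p)$.
\end{lemma}

\begin{proof}
Write $g_{ij}(p,q)=\ip{f_{ij}(p)}{f_{ji}(q)}$. Use one block of coordinates for
each pair of indices and one for each single index. In the block $\{i,j\}$, $i<j$,
give $v_i(p)$ the entry $\sqrt\eps f_{ij}(p)$ and $v_j(q)$ the entry
$-\sqrt\eps f_{ji}(q)$. In the block $\{i\}$, give $v_i(p)$ the entry
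$\sqrt\eps\,p$ followed by the positive number that makes $\norm{v_i(p)}=1$. All
other entries are zero.
\end{proof}

The two constructions below use only $F$, $h$ and algebraic constants. By
compactness, these constants can be chosen independently of $\theta\in[0,1]$. The
last two assertions of Theorem~\ref{t:main} therefore follow from the
corresponding assertions of Proposition~\ref{p:survival}. It remains to prove
(i)--(iv).

\subsection{Alternating projections}

\begin{proof}[Proof of Theorem~\ref{t:main} for $\TAP$]
\emph{The sets.} For $s,t\in[-1,1]$ and $w,z\in K$ put
\[
G(s,w,t,z):=\bigl((t+2t^3-s)^2+\norm{z-w}^2\bigr)
\bigl((s+2s^3-t)^2+\norm{w-Fz}^2\bigr).
\]
This is a polynomial in $s,w,t,z,Fz$, so it is a separated function of $(s,w)$ and
$(t,z)$. Lemma~\ref{l:kernel} provides unit vectors $a(u,s,w)$, $b(t,z)$ and $c$,
where $u\in U$, with
\[
\ip{a}{b}=-\eps G,\qquad \ip{a}{c}=-\eps\bigl(h(u,w)+s^2\bigr),\qquad
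\ip{b}{c}=-\eps.
\]
Take $\eps$ so small that these numbers have modulus at most $1/2$. In
$\R^\ell\times\R\times\R^M$ define
\[
\alpha(u,s,w):=\bigl(u,s,s^2a(u,s,w)\bigr),\quad
\beta(u,t,z):=\bigl(u,t,t^2b(t,z)\bigr),\quad
\gamma(u,t):=(u,t,t^2c).
\]
Let $A'$, $B'$ and $C$ be the compact images of these mappings, and put
\[
A:=A'\cup C,\qquad B:=B'\cup C.
\]

Consider points of two different sets among $A',B',C$, with leading coordinates
$(u,s)$ and $(u',t)$. Their squared distance is
\begin{equation}\label{e:dist}
\norm{u-u'}^2+\Phi(s,t)+2\eps s^2t^2g,\qquad\Phi(s,t):=(s-t)^2+s^4+t^4.
\end{equation}
Here $g=G$ for $A'$ and $B'$, $g=h(u,w)+s^2$ for $A'$ and $C$, and $g=1$ for $B'$
and $C$. The expression is positive unless $s=t=0$. Hence the three sets meet
pairwise exactly in $U\times\{0\}$, and $A\cap B=C$.

\emph{The projections.} Let $\tau$ be the inverse of $t\mapsto t+2t^3$. The
function $\Phi(s,\cdot)$ has the unique minimizer $\tau(s)$, and
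$0<|\tau(s)|<|s|$ for $s\ne0$.

Let $s\ne0$ and $t=\tau(s)$. The second factor of $G$ is then positive, and the
first vanishes exactly for $z=w$. Since $G\ge0$, formula \eqref{e:dist} shows that
$\beta(u,\tau(s),w)$ is the unique point of $B'$ nearest to $\alpha(u,s,w)$, at
squared distance $\Phi(s,\tau(s))$. Comparing with $C$, we obtain
\begin{equation}\label{e:PB}
\begin{aligned}
P_B\,\alpha(u,s,w)&\subset\{\beta(u,\tau(s),w)\}\cup C&&\mbox{always},\\
P_B\,\alpha(u,s,w)&=\{\beta(u,\tau(s),w)\}&&\mbox{if }h(u,w)+s^2>0,\\
P_B\,\alpha(u,s,w)&\subset C&&\mbox{if }h(u,w)+s^2<0.
\end{aligned}
\end{equation}
For $t\ne0$ and $s=\tau(t)$ the two factors of $G$ exchange roles, so
\begin{equation}\label{e:PA}
P_A\,\beta(u,t,z)=\{\alpha(u,\tau(t),Fz)\}.
\end{equation}

\emph{Property (i).} Let $u\in E$, take $z$ as in \eqref{e:survival}, and let
$s_0\in(0,1]$. By \eqref{e:PB} and \eqref{e:PA}, the only orbit from
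$\alpha(u,s_0,z)$ is $x_k=\alpha(u,s_k,F^kz)$, where $s_{k+1}=\tau(\tau(s_k))$.
We have $s_k\to0$, and $\tau(s)^{-2}-s^{-2}\to4$ as $s\to0$. Hence
$\norm{x_k-(u,0)}\sim s_k\sim(8k)^{-1/2}$.

\emph{Property (ii).} Near a point of $C\setminus(U\times\{0\})$ both sets coincide
with $C$, and one step suffices. Let $\bu\in U\setminus E$. By \eqref{e:death} and
compactness, there is a $\delta>0$ such that $\min_{k\le N}h(u,F^kw)<-\delta$ for
all $w\in K$ and all $u$ near $\bu$. Let $x_0$ be close to $(\bu,0)$. By
\eqref{e:step}, either $x_1\in C$, or $x_1=\alpha(u,s,w)$ with $u$ near $\bu$ and
$0<s^2<\delta$. Until the orbit enters $C$, each step preserves $u$, decreases
$|s|$ and applies $F$ to $w$. The last line of \eqref{e:PB} gives $x_{N+2}\in C$.

\emph{Property (iii).} For $x=\alpha(u,s,w)$ we have
$d(x,C)\le\norm{x-\gamma(u,s)}\le2s^2$, and $d(x,B')\ge s^2$ by \eqref{e:dist}.
Hence $d(x,C)\le2\,d(x,B)$ on $A$.

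We check Clarke regularity for $A$; the argument for $B$ is the same. Near a point
with $s\ne0$, the set $A$ coincides with $A'$ or with $C$. There the
parametrization has a smooth left inverse, by the last assertion of
Lemma~\ref{l:kernel}, so it is a $C^1$ embedding of a box. Thus $A$ is locally the
image of a convex set under a $C^1$ diffeomorphism of the ambient space. Such a
diffeomorphism transforms both normal cones by the same linear mapping, so $A$ is
Clarke regular there.

Now let $\bx=(\bu,0,0)$. The set $A$ is a union of sheets
$\{(u,s,s^2e(u,s))\mid u\in U,\ |s|\le1\}$, where the mappings $e$ are uniformly
bounded in $C^1$. Let $v=(v_1,v_2,v_3)$ be a Fr\'echet normal to $A$ at a point with
$|s|<1$. It is normal to a sheet through this point, so $(v_1,v_2)$ lies within
$O(|s|\norm v)$ of $N_U(u)\times\{0\}$. Passing to the limit gives
$N_A(\bx)\subset N_U(\bu)\times\{0\}\times\R^M$. The right-hand side is contained
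in $N^F_A(\bx)$, because the last component of a point of $A$ has norm $s^2$.
\end{proof}

\begin{remark}[Clarke regularity and $(\eps,\delta)$-regularity]
As $s\to0$, the chord $\alpha(u,s,w)-\gamma(u,s)$ becomes asymptotically normal to
$A$ at $\gamma(u,s)$. So at the points of $U\times\{0\}$ the set $A$ is not
$(\eps,\delta)$-regular for any $\eps<1$. The passage from Clarke regularity to
$(\eps,\delta)$-regularity in \cite[Section~3]{KLT} should thus be read as
concerning only the normals based at $\bx$ itself.\xqed
\end{remark}

\subsection{The Douglas--Rachford algorithm}

We work in $X\times\Cx$, where $X:=\R^\ell\times\R\times\R^M\times\R^3$ and
$\Cx=\R^2$, and we take $A:=X\times\{0\}$. A step from $(x,y)$ chooses
$(x^+,b)\in P_B(x,-y)$ and leads to $(x^+,y^+)$ with $y^+=y+b$. In other words, it
minimizes the \emph{cost}
\[
\norm{x^+-x}^2+|y^+|^2\qquad\mbox{over }(x^+,b)\in B.
\]
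The set $B$ will consist of three pieces and a trap. An orbit can avoid the trap
for long only if $y$ rotates around a triangle, and this rotation drives the
mapping $F$.

\begin{proof}[Proof of Theorem~\ref{t:main} for $\TDR$]
\emph{The sets.} The indices $i,j$ are taken modulo $3$. Let $e_0,e_1,e_2$ be the
standard basis of $\R^3$ and let $\omega$ be a primitive cube root of unity.
Lemma~\ref{l:kernel} provides unit vectors $v_j(u,z)$ and $v_*$ with
\[
\ip{v_j(u,z)}{v_{j+1}(u',w)}=-\eps\norm{w-Fz}^2,\qquad
\ip{v_j(u,z)}{v_*}=-\eps h(u,z).
\]
Fix a small rational number $\bar s>0$. For $s\in[0,\bar s]$ put
\begin{gather*}
\sigma(s):=s+4s^3,\qquad \varphi(s):=s^2-\omega^{-1}\sigma(s)^2,\\
\psi(s):=\bigl(\tfrac14s^4-\tfrac83s^6-6s^8\bigr)^{1/2},\qquad
\chi(s):=\bigl(\tfrac{\sqrt7}2+s\bigr)s^2.
\end{gather*}
Then $\varphi(s)=(1-\omega^{-1})s^2+O(s^4)$ with $|1-\omega^{-1}|=\sqrt3$, and
$\psi(s)=\frac12s^2+O(s^4)$. The function $\psi$ is chosen so that
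\begin{equation}\label{e:psi}
(\psi^2)'(s)=2s^3-s^2\sigma(s)\sigma'(s).
\end{equation}
With $u\in U$, $s\in[0,\bar s]$, $w\in K$ and $\lambda\ge0$, define
\begin{align*}
\xi_j(u,s,w,\lambda)&:=\bigl(u,\ s,\ \psi(s)v_j(u,w),\ (\psi(s)+\lambda)e_j\bigr)\in X,\\
B_j&:=\bigl\{\bigl(\xi_j(u,s,w,20|\eta|),\ \omega^j\varphi(s)+\eta\bigr)
\bigm| u\in U,\ s\in[0,\bar s],\ w\in K,\ \eta\in\Cx\bigr\},\\
C&:=\bigl\{(u,s,\chi(s)v_*,\zeta)\bigm| u\in U,\ s\in[0,\bar s],\ \zeta\in\R^3\bigr\}\\
&\qquad\cup\bigl\{(u',s',p,\zeta)\in X\bigm|\norm\zeta\ge3s'^2\bigr\},\\
B&:=B_0\cup B_1\cup B_2\cup(C\times\Cx).
\end{align*}
The set $B$ is closed. The set $C$ contains all points of $X$ with $s=0$, so
$U\times\{0\}\subset A\cap B$. If $x\in C$, then $(x,-y)\in B$, and the next
iterate is $(x,0)\in A\cap B$. Thus $C$ is the trap.

\emph{Property (iv).} The set $B$ is a union of graphs
$\{(g(y),y)\mid y\in\Cx\}$ of $20$-Lipschitz mappings $g:\Cx\to X$. Let $(v,v')$ be
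a Fr\'echet normal to $B$. Moving $y$ in the direction $v'$ along such a graph
gives $|v'|\le20\norm v$. This inequality passes to limiting normals. Since
$N_A=\{0\}\times\Cx$, the pair is transversal.

\emph{Steps that avoid the trap.} Let $x=\xi_j(u,t,z,\lambda)$ with $t>0$ small.
All $O$-terms below are uniform in the remaining variables. Since $h\le0$ and
$\sqrt7/2>1$,
\begin{equation}\label{e:trap}
d(x,C)^2\le\norm{\psi(t)v_j(u,z)-\chi(t)v_*}^2
\le\bigl(2+\eps h(u,z)\bigr)t^4+O(t^5).
\end{equation}
Whatever $y$ is, the minimal cost is at most $d(x,C)^2$. Suppose that a step from
$(x,y)$ has $x^+\notin C$. Then, for some $i$,
\[
x^+=\xi_i(u',s,w,20|\eta|),\qquad y^+=y+\omega^i\varphi(s)+\eta.
\]
From \eqref{e:trap} and $x^+\notin C$ we get
\begin{equation}\label{e:rough}
s=t+O(t^2),\quad u'=u+O(t^2),\quad |y^+|\le\sqrt2\,t^2+O(t^3),\quad
|\eta|\le\tfrac3{20}s^2.
\end{equation}

Suppose in addition that $i\ne j$. Then $\eta=0$. Indeed, replacing $\eta$ by $0$
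lowers $\norm{x^+-x}^2$ by $40\psi(s)|\eta|+400|\eta|^2$ and raises $|y^+|^2$ by at
most $2|y^+||\eta|+|\eta|^2$, while $40\psi(s)>2|y^+|$ by \eqref{e:rough}. Put
$\Delta:=\norm{w-Fz}$ if $i=j+1$, and $\Delta:=\norm{z-Fw}$ if $i=j-1$. Then
\begin{equation}\label{e:move}
\norm{x^+-x}^2\ge\norm{u'-u}^2+(s-t)^2+2\psi(s)^2+2\psi(t)^2
+2\eps\psi(s)\psi(t)\Delta^2,
\end{equation}
with equality if $\lambda=0$. Comparison with \eqref{e:trap} yields
\begin{equation}\label{e:budget}
|y^+|^2+\tfrac\eps2\Delta^2t^4\le\bigl(1+\eps h(u,z)\bigr)t^4+O(t^5).
\end{equation}

\emph{Property (i).} Let $h(u,z)=0$ and let $t>0$ be small. We claim that
\begin{equation}\label{e:exact}
\TDR\bigl(\xi_j(u,t,z,0),\ \omega^jt^2\bigr)
=\bigl\{\bigl(\xi_{j+1}(u,s,Fz,0),\ \omega^{j+1}s^2\bigr)\bigr\},
\qquad\mbox{where }\sigma(s)=t.
\end{equation}
As in \eqref{e:move}, a point of $B_{j+1}$ with parameters $u',s,w$ and $\eta=0$ has
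cost
\[
\norm{u'-u}^2+\Psi(s)+2\eps\psi(s)\psi(t)\norm{w-Fz}^2,
\]
where
\[
\Psi(s):=(s-t)^2+2\psi(s)^2+2\psi(t)^2+|\omega s^2+t^2-\sigma(s)^2|^2.
\]
The function $\Psi$ is strictly convex on $[0,\bar s]$ for small $\bar s$, because
$\Psi(s)-(s-t)^2$ is a polynomial in $(s,t)$ with no terms of degree below four.
At the point where $\sigma(s)=t$, identity \eqref{e:psi} gives
\[
\Psi'(s)=-8s^3+2(\psi^2)'(s)+4s^3+2s^2\sigma(s)\sigma'(s)=0.
\]
So, among these points of $B_{j+1}$, the step in \eqref{e:exact} is the unique
cheapest one. Its cost is $2t^4+O(t^6)$.

We exclude the other candidates. The squared distance from $x=\xi_j(u,t,z,0)$ to the
first part of $C$ is
\[
\min_{s\in[0,\bar s]}\bigl\{(s-t)^2+\psi(t)^2+\chi(s)^2\bigr\}
=2t^4+\sqrt7\,t^5+O(t^6).
\]
Here we used that the minimizer is $t+O(t^2)$ and that $(\chi^2)'=O(t^3)$ in this
range. Points within $2t^2$ of $x$ have $\norm\zeta\le\frac52t^2+O(t^4)$ and second
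coordinate $t+O(t^2)$, so they are not in the second part of $C$. Hence every
optimal step has $x^+\notin C$, and \eqref{e:rough} applies. For $i=j$ and $i=j-1$
we have, respectively,
\[
|y+\omega^i\varphi(s)|=\sqrt7\,t^2+O(t^3)\qquad\mbox{and}\qquad
|y+\omega^i\varphi(s)|=2t^2+O(t^3).
\]
Both contradict \eqref{e:rough}, since $2-\frac3{20}>\sqrt2$. So $i=j+1$ and
$\eta=0$, which proves \eqref{e:exact}.

For $u\in E$, take $z$ as in \eqref{e:survival} and iterate \eqref{e:exact}. Then
$t_k=t_{k+1}+4t_{k+1}^3$, and the distance of the $k$th iterate from $(u,0)$ is
asymptotic to $t_k\sim(8k)^{-1/2}$.

\emph{Property (ii).} A point of $B\setminus(C\times\Cx)$ with parameter $s$ lies
within $O(s)$ of $U\times\{0\}$. Its last coordinate has modulus at least
$|\varphi(s)|-\frac3{20}s^2\ge s^2$. So near a point of $A\cap B$ outside
$U\times\{0\}$, the set $B$ coincides with $C\times\Cx$, and two steps suffice.

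Let $\bu\in U\setminus E$, and take $N$ from \eqref{e:death}. Suppose that $\TDR$
does not terminate at $(\bu,0)$. Then there is a sequence of orbits $(x_k,y_k)$,
with starting points tending to $(\bu,0)$, such that $x_k\notin C$ for
$1\le k\le N+6$. From now on all indices lie in this range. Write
$x_k=\xi_{j_k}(u_k,t_k,z_k,20|\eta_k|)$, where $t_k>0$. By \eqref{e:step} and
\eqref{e:rough}, we have $t_1\to0$, $t_k/t_1\to1$ and $u_k\to\bu$ along the
sequence. After passing to a subsequence, each $j_k$ is constant,
$z_k\to\bz_k\in K$, and $y_k/t_1^2\to Y_k$ for $k\ge2$. Moreover,
\[
|Y_k|\le\sqrt2\quad(k\ge2),\qquad
\bigl|Y_k-Y_{k-1}-\omega^{j_k}(1-\omega^{-1})\bigr|\le\tfrac3{20}\quad(k\ge3).
\]

If $j_{k+1}=j_k$ for some $k\ge3$, then
$|Y_{k+1}-Y_{k-1}|\ge2\sqrt3-\frac3{10}>2\sqrt2$, which is impossible. So the index
changes at each of these steps. For $k\ge3$ we therefore have $\eta_{k+1}=0$ and,
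by \eqref{e:budget},
\begin{equation}\label{e:limit}
Y_{k+1}-Y_k=\omega^{j_{k+1}}(1-\omega^{-1}),\qquad
|Y_{k+1}|^2+\tfrac\eps2\Delta_k^2\le1+\eps h(\bu,\bz_k).
\end{equation}
Here $\Delta_k$ is $\norm{\bz_{k+1}-F\bz_k}$ or $\norm{\bz_k-F\bz_{k+1}}$,
according as $j_{k+1}-j_k$ is $1$ or $-1$. In particular $|Y_k|\le1$ for $k\ge4$.

If $j_{k+2}=j_k$ for some $k\ge5$, then
$|Y_{k+2}-Y_{k-1}|=\sqrt3\,|2+\omega^{\pm1}|=3$, which is again impossible. Hence
$j_{k+1}-j_k$ has the same value for all $k\ge5$. For these $k$, the points
$Y_{k-1},Y_k,Y_{k+1}$ form an equilateral triangle of side $\sqrt3$ in the closed
unit disc, so they lie on the unit circle. Now \eqref{e:limit} forces $\Delta_k=0$
and $h(\bu,\bz_k)=0$ for $5\le k\le N+5$. Read forwards or backwards,
$\bz_5,\dots,\bz_{N+5}$ is thus a piece of an $F$-orbit on which $h(\bu,\cdot)$
vanishes. This contradicts \eqref{e:death} and completes the proof.
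\end{proof}

\section{Special cases: isolated and generic solutions}\label{s:generic}

The slow points of Theorem~\ref{t:main} lie in a nowhere dense semialgebraic subset
of the intersection. For alternating projections between subtransversal sets this
is unavoidable. Call $\bx$ \emph{stable} if, for each neighborhood of $\bx$, all
orbits starting close enough to $\bx$ remain in it.

\begin{theorem}[characterization at generic points]\label{t:generic}
Let $A$ and $B$ be closed and semialgebraic. There is a semialgebraic set
$S^\circ$, relatively open and dense in $S$, such that the following are equivalent
for $\bx\in S^\circ$.
\begin{enumerate}[\rm(i)]
\item $\{A,B\}$ is subtransversal at $\bx$.
\item $\TAP$ converges uniformly linearly at $\bx$.
\item $\TAP$ converges pointwise linearly at $\bx$, and $\bx$ is stable.
\end{enumerate}
Every isolated point of $S$ belongs to $S^\circ$ and is stable.
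\end{theorem}

\begin{proof}
\emph{The set $S^\circ$.} Convergence of sets will mean locally uniform convergence
of their distance functions, which is metrizable. Let $D$ be $A$, $B$ or $S$, and let
$z\in S$. A bounded semialgebraic function of $r>0$ has a limit at $0$. So $(D-z)/r$
converges, as $r\downarrow0$, to a closed cone $D_z$. Call $\bx\in S$ \emph{steady} if
\[
(D-z)/r\to D_{\bx}\quad\mbox{as }z\to\bx\mbox{ in }S\mbox{ and }r\downarrow0,
\quad\mbox{for }D=A,B,S.
\]

Steady points are dense by Baire's theorem. In detail, let $f_r(z)$ be the triple of
rescaled sets, which is continuous in $z$. Let $S_{ij}$ be the closed set of
$z\in S$ for which $f_r(z)$ and $f_{r'}(z)$ are within $1/i$ of each other whenever
$r,r'\le1/j$. For each $i$ these sets cover $S$, so the union over $j$ of their
relative interiors is open and dense. A point that lies in this union for every $i$
is steady.

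Call a pair of unit vectors $a\in A_z$, $b\in B_z$ \emph{stationary} if each of them
maximizes $\ip ab$ over the unit vectors of its own cone, the other being fixed.
Partition the two sets of unit vectors into finitely many smooth semialgebraic
manifolds. A stationary pair is a critical point of $\ip ab$ on a product of two of
them. By the semialgebraic Sard theorem, only finitely many angles occur. Let
$\kappa(z)$ be the least positive sine of such an angle, or $1$ if there is none.

The function $\kappa:S\to(0,1]$ is semialgebraic, so it is continuous on a dense
relatively open subset of $S$. The steady points form a dense semialgebraic set,
which therefore has dense relative interior. Let $S^\circ$ be the relative interior
of the set of steady points at which $\kappa$ is continuous. Being dense, it
contains the isolated points of $S$.

\emph{Two projections near a steady point $\bx$.} For $v\in S_{\bx}$, choose
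$z_r\in S$ with $(z_r-\bx)/r\to v$. Steadiness gives $D_{\bx}-v=D_{\bx}$. So
$S_{\bx}$ is a linear subspace, and $A_{\bx}$ and $B_{\bx}$ are invariant under
translation along it.

For $x\in(A\cup B)\setminus S$, let $x'$ denote any projection of $x$ onto the other
set, and put $q(x):=\norm{x-x'}/d(x,S)\in(0,1]$. Consider a sequence of such points
$x_\nu\to\bx$ with $q(x_\nu)\to q$. We claim that
\begin{equation}\label{e:ratio}
d(x_\nu',S)/d(x_\nu,S)\to\sqrt{1-q^2},
\end{equation}
and that, if $q<1$,
\begin{equation}\label{e:angle}
\limsup_\nu q(x_\nu')\le q,\quad\mbox{with strict inequality if }0<q<\kappa(\bx).
\end{equation}

It suffices to argue along subsequences, and we may assume $x_\nu\in A$. Translate a
point of $P_Sx_\nu$ to the origin and divide by $d(x_\nu,S)$. Then $x_\nu$ and
$x_\nu'$ converge to a unit vector $p\in A_{\bx}$ orthogonal to $S_{\bx}$ and to a
point $p'\in P_{B_{\bx}}p$, with $\norm{p-p'}=q$. By translation invariance, $p'$ is
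also orthogonal to $S_{\bx}$. As $B_{\bx}$ is a cone,
$\norm{p'}^2=\ip p{p'}=1-q^2$. This proves \eqref{e:ratio}. If $q<1$, then
\[
q(x'_\nu)\to\frac{d(p',A_{\bx})}{\norm{p'}}
\le\frac{\norm{p'-\ip p{p'}p}}{\norm{p'}}=q.
\]
In case of equality, $p$ and $p'/\norm{p'}$ form a stationary pair whose angle has
sine $q$. This proves \eqref{e:angle}.

\emph{(i) $\Rightarrow$ (ii) $\Rightarrow$ (iii).} Under (i), the function $q$ is
bounded away from $0$ near $\bx$. By \eqref{e:ratio} there is a $c<1$ with
$d(x',S)\le c\,d(x,S)$ near $\bx$. Together with \eqref{e:step} this gives
\eqref{e:halving}, and hence (ii). The second implication is immediate.

\emph{(iii) $\Rightarrow$ (i).} Fix $q^*\in(0,\kappa(\bx))$. Choose a closed ball $V$
about $\bx$ such that $V\cap S\subset S^\circ$ and $\kappa>q^*$ on $V\cap S$. By
\eqref{e:ratio} and \eqref{e:angle}, we can shrink $V$ so that
\[
x\in V,\ q(x)\le q^*\quad\Longrightarrow\quad x'\notin S,\ q(x')\le q^*.
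\]
If (i) fails, there are points $y_0\in A\setminus S$ arbitrarily close to $\bx$ with
$q(y_0)\le q^*$. Put $y_{k+1}:=y_k'$. By (iii), we may assume that this sequence
stays in $V$ and converges R-linearly to some $\tilde x\in V\cap S$. Then
$y_k\notin S$ and $q(y_k)\le q^*$ for all $k$.

Let $\bar q:=\limsup_kq(y_k)$. Take a subsequence along which
$q(y_{k+1})\to\bar q$ and $q(y_k)$ converges, necessarily to a number at most
$\bar q$. Since $\bar q<\kappa(\tilde x)$, assertion \eqref{e:angle} at $\tilde x$
forces $\bar q=0$. Now \eqref{e:ratio} gives $d(y_{k+1},S)/d(y_k,S)\to1$, which
contradicts R-linear convergence.

\emph{Isolated points.} Let $\bx$ be isolated in $S$ and let $r>0$ be small. On the
shell $r\le\norm{x-\bx}\le2r$, the points of either set have distance at least some
$\delta>0$ from the other set. The lengths of successive projection steps between
the sets do not increase. For an orbit starting close to $\bx$ they are less than
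$\min\{\delta,r\}$. Such an orbit can neither enter the shell nor jump across it.
\end{proof}

The conjecture that subtransversality is necessary for linear convergence of
nonconvex alternating projections is recorded in \cite[Section~2]{KLT2}.
Theorem~\ref{t:generic} confirms it at isolated solutions of semialgebraic problems,
with no uniformity in either the rate or the constant. Outside $S^\circ$, some
uniformity is needed.

\begin{example}[finite convergence without subtransversality]
Let $D:=\{(u,s)\mid0\le s\le2u\le1\}$ and $C:=\{(u,s,0)\mid0\le s\le u\le\frac12\}$.
In $\R^3$ take
\[
A:=D\times\{0\},\qquad B:=\{(u,s,s^2)\mid(u,s)\in D\}\cup C.
\]
Then $A\cap B=C$. With $\tau$ as in Section~\ref{s:sets}, we have
$\TAP(u,s,0)\subset\{(u,\tau(s),0)\}\cup C$ for $(u,s)\in D$. The iterates of $\tau$
tend to $0$, and $u=0$ forces $s=0$. So every orbit reaches $C$ in finitely many
steps and converges R-linearly with every rate. Yet the point $(u,2u,0)$, for small
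$u>0$, has distance at most $4u^2$ from $B$ and distance $u/\sqrt2$ from $C$. The
pair is not subtransversal at the origin.\xqed
\end{example}

\section{Conclusion}

For alternating projections between semialgebraic sets, the question of
\cite{KLT} has a two-part answer. At isolated and generic solutions, the exact
condition for local linear convergence is subtransversality. No finitary or
decidable condition is exact at all solutions, and the same negative statement holds
for the Douglas--Rachford algorithm even under transversality.

Our examples live in a large dimension, use exact projections, and are shown to be
slow only from specially chosen starting points. What is the least dimension in
which a finitary characterization fails? And does one exist if linear convergence
is required only from almost every starting point?

\end{document}
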